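# Prediction with Missing Data: Two Imputations Suffice

Claude

*Autonomous unpublished manuscript*

Regression on a single imputed data set is consistent for every response only if the imputation can be undone, and even then the function to be learned is typically discontinuous. We show that a second imputation removes both limitations. Every imputation rule on $\mathbb R^d$ has a companion, obtained by perturbing one imputed entry per row, such that the sum of two models, one per imputed data set, is consistent for every distribution and every missingness mechanism. If the rule is smooth, the two models can be taken as smooth as the Bayes predictor. Piecewise polynomial regression then attains the minimax rate up to a logarithm, whereas with one imputation it is limited to $n^{-1/(d+1)}$. We also find the exact number of imputations needed for constant rules and for categorical features.

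*Key words:* Missing data imputation; Multiple imputation; Universal consistency; Linear superpositions.

---

## 1. Introduction

Most supervised learning algorithms require complete feature vectors, so missing entries are usually imputed before training. Bertsimas et al. (2021, Theorem 1 and Corollary 1) computed the limit of this impute-then-regress strategy when one feature is missing at random. They found that consistency depends on whether the learner can *de-impute*, that is, tell from an imputed row whether the feature was missing.

This criterion leaves two difficulties. First, every imputation rule violates it for some distribution, because an imputed row is also a possible complete row. Second, a learner that de-imputes must treat the imputed rows differently from the complete rows around them. It therefore faces a discontinuous target, however smooth the original problem is. We ask how many imputations are needed to remove these difficulties, when each imputed data set has its own model and the predictions are added.

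*Contributions and outline.* Section 2 reviews related work. Section 3 extends the theorem of Bertsimas et al. to any number of imputations and any missingness patterns, with no assumption on the mechanism or on densities (Theorem 1). The criterion becomes de-imputation *of the distribution* instead of each row.

Section 4 contains our main result. Any given rule can be completed into a pair that meets this criterion for all distributions at once, and a smooth rule can be completed so that no smoothness is lost (Theorem 2). This yields a finite-sample rate that the same learner cannot reach with any single imputation (Corollary 1 and Proposition 1). Section 5 treats restricted rules (Theorems 3 and 4). Table 1 summarizes the counts.

**Table 1** Exact number of imputations needed for consistency under every distribution.

| Features | Imputed values | Number |
|---|---|---|
| real-valued | one of the rules is prescribed arbitrarily | $2$ |
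| real-valued, $p$ can be missing | depend only on the missingness pattern | $p+1$ |
| $d$ categorical, $L$ levels each | existing levels only | $\left\lceil \frac{(L+1)^d-1}{L^d-1}\right\rceil$ |

*Notation.* Vectors are in bold, random variables are in uppercase, and $[n]=\{1,\dots,n\}$. For $\mathbf x\in\mathbb R^d$ and a pattern $\mathbf m\in\{0,1\}^d$, the *row* $\mathbf e(\mathbf x,\mathbf m)$ is $\mathbf x$ with NA wherever $m_j=1$. The set of rows $(\mathbb R\cup\{\mathrm{NA}\})^d$ is a disjoint union of Euclidean spaces, one per pattern. Regularity of a function on this set means regularity on each of these spaces. For $s>0$ and $r=\lceil s\rceil-1$, the class $C^s$ consists of functions with bounded derivatives up to order $r$ whose derivatives of order $r$ are $(s-r)$-Hölder. The image of a measure $\nu$ under a map $\Phi$ is $\Phi_\#\nu$.

## 2. Background and literature review

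### 2.1. Consistency of single imputation

Josse et al. (2019) proved that constant imputation of one continuous feature is consistent when that feature is missing at random (MAR). Bertsimas et al. (2021) treated general imputation functions and discrete features. A later version of their work drops the MAR assumption (Bertsimas et al. 2024).

To our knowledge, the strongest result for arbitrary patterns is due to Le Morvan et al. (2021, Theorem 3.1); see Catoire et al. (2026) for a recent account. It states that if the features have a density, then a topologically generic $C^\infty$ rule is consistent under any mechanism. It does not say whether a given rule is consistent, and it provides no rate.

The same authors identified the obstacle of discontinuity. After conditional mean imputation, no continuous regression function is optimal, except when the complete-data regression function already is. If one instead keeps the complete-data regression function and corrects the imputation, the imputation may have to be discontinuous. Theorem 2 shows that with two imputations, the rules and the regression functions can all be smooth, and the rules need not depend on the distribution.

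### 2.2. Multiple imputation and use of the pattern

Multiple imputation was designed for inference (Rubin 1987). Ensembles of predictors over imputed data sets have been evaluated empirically, for instance by Perez-Lebel et al. (2022).

A different remedy is to give the pattern to the learner, through one model per pattern (Fletcher Mercaldo and Blume 2020) or through a dedicated architecture, for which Ma et al. (2025) obtain near-minimax rates. We stay in the setting of Section 2.1, where each model sees only completed vectors in the original feature space.

### 2.3. Linear superpositions

Sums $\sum_k g_k\circ\Phi_k$ with fixed inner maps are called linear superpositions. Their range is classically studied through the measures that annihilate them (Sternfeld 1978, Ismailov 2008). For two continuous inner maps on a compact space, every continuous function has a continuous representation exactly when the associated alternating paths are never closed and have bounded length (Khavinson 1997; see also Ismailov 2020).

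We borrow the duality argument and the idea of peeling such paths from their ends. Our task is to construct inner maps with bounded paths when one map is prescribed and the other can alter only missing entries.

## 3. Prediction from several imputed data sets

### 3.1. Setting

Feature $j$ takes values in a Borel set $\mathcal X_j\subseteq\mathbb R$, and $\mathcal X=\prod_j\mathcal X_j$. We observe i.i.d. copies of $(\mathbf Z,Y)$, where $\mathbf Z=\mathbf e(\mathbf X,\mathbf M)$ and $\mathbb E[Y^2]<\infty$. The law of $(\mathbf X,\mathbf M,Y)$ is otherwise arbitrary. The Bayes predictor is $f^*(\mathbf Z)=\mathbb E[Y\mid\mathbf Z]$. The excess risk of a predictor $f$ is $\|f-f^*\|^2$, with the norm of $L^2(\mathbb P_{\mathbf Z})$.

An *imputation rule* is a Borel map $\Phi$ from rows to $\mathcal X$ that leaves observed entries unchanged. Rules are fixed before training and reused out of sample. Given rules $\Phi_1,\dots,\Phi_K$, we consider predictors of the form
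$$
f(\mathbf z)=\sum_{k=1}^K g_k(\Phi_k(\mathbf z)). \tag{1}
$$
Up to rescaling the $g_k$, this is the usual average over imputed data sets.

A learner is *universally consistent* if, on complete data with a square-integrable response, its expected squared $L^2$ distance to the regression function always tends to zero. Any such learner can fit (1) by backfitting (Breiman and Friedman 1985).

---

**Algorithm 1:** Backfitting over imputed data sets

Take disjoint blocks of $n_1,\dots,n_T$ observations and set $\hat f_0=0$. For $t=1,\dots,T$, with $k\in[K]$ congruent to $t$ modulo $K$:

1. Train the learner on the pairs $\big(\Phi_k(\mathbf z_i),\,y_i-\hat f_{t-1}(\mathbf z_i)\big)$ of block $t$, obtaining $\hat g$.
2. Set $\hat f_t=\hat f_{t-1}+\hat g\circ\Phi_k$.

---

For $K=T=1$, this is ordinary impute-then-regress.

### 3.2. Consistency of general families of rules

**DEFINITION 1.** The family $(\Phi_1,\dots,\Phi_K)$ is *lossless* on a Borel set $\mathcal Z$ of rows if every probability law $Q$ on $\mathcal Z$ is determined by the $K$ imputed laws $\Phi_{1\#}Q,\dots,\Phi_{K\#}Q$. Unless specified, $\mathcal Z$ is the set of all rows.

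Equivalently, no nonzero finite signed measure on $\mathcal Z$ has all $K$ images equal to zero. Indeed, such a measure has total mass zero, and its normalized positive and negative parts are distinct laws with the same images.

Let $H_k\subseteq L^2(\mathbb P_{\mathbf Z})$ be the subspace of functions of $\Phi_k(\mathbf Z)$. Let $\Pi$ be the orthogonal projection onto the closure of $H_1+\dots+H_K$.

**THEOREM 1.** *Run Algorithm 1 with a universally consistent learner.*

*(i) The limiting predictor is $\Pi f^*$. Precisely, for every $\delta>0$,*
$$
\lim_{T\to\infty}\ \limsup_{n_1\to\infty}\cdots\limsup_{n_T\to\infty}\ \mathbb P\big(\|\hat f_T-\Pi f^*\|>\delta\big)=0 .
$$

*(ii) If $K=1$, one round suffices, and the limiting prediction at $\mathbf x=\Phi_1(\mathbf Z)$ is*
$$
\sum_{\mathbf m}\alpha_{\mathbf m}(\mathbf x)\,f^*(\mathbf e(\mathbf x,\mathbf m)),\qquad \alpha_{\mathbf m}(\mathbf x)=\mathbb P(\mathbf M=\mathbf m\mid\Phi_1(\mathbf Z)=\mathbf x).
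$$
*It equals $f^*(\mathbf Z)$ for every response if and only if $\mathbf M$ is almost surely a function of $\Phi_1(\mathbf Z)$.*

*(iii) We have $\Pi f^*=f^*$ for every distribution with $\mathbf Z\in\mathcal Z$ if and only if the family is lossless on $\mathcal Z$. If it is not lossless, some such distribution has $Y=f^*(\mathbf Z)\in\{-1,1\}$ and $\Pi f^*=0$.*

The proof is in Appendix A. When only $X_1$ can be missing, part (ii) is the formula of Bertsimas et al. (2021, 2024), and $\alpha_{(1,0,\dots,0)}$ is their posterior probability $\alpha$.

**REMARK 1.** When $\Pi f^*=f^*$, the number of rounds and the block sizes can be chosen on a validation set. The excess risk then tends to zero in probability as the total sample size grows, with no iterated limit (Appendix A).

Losslessness concerns the $K$ imputed laws separately. It is not enough that comparing the imputed versions of a row reveals its pattern.

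**EXAMPLE 1.** Let $\mathbf Z$ be uniform on six rows, with
$$
Y=1\ \text{ on }\ (0,1),\ (1,\mathrm{NA}),\ (\mathrm{NA},0),\qquad Y=-1\ \text{ on }\ (1,0),\ (\mathrm{NA},1),\ (0,\mathrm{NA}).
$$
Imputing 0 maps both groups onto $\{(0,0),(0,1),(1,0)\}$. Imputing 1 maps both onto $\{(1,1),(0,1),(1,0)\}$. With these two rules the limiting prediction is 0, although $Y$ is a function of $\mathbf Z$.

## 4. Two imputations for real-valued features

In this section, $\mathcal X=\mathbb R^d$. A single rule $\Phi$ is never lossless, since an incomplete row $\mathbf z$ and the complete row $\Phi(\mathbf z)$ have the same image.

### 4.1. Every rule has a companion

**THEOREM 2.** *Let $\Phi_1$ be any imputation rule and let $\varepsilon,A>0$. There is a rule $\Phi_2$ with the following properties.*

*(i) It differs from $\Phi_1$ only in the first missing entry of each incomplete row. The difference is at most $\varepsilon$ whenever the value imputed there by $\Phi_1$ is at least $-A$.*

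*(ii) The pair $(\Phi_1,\Phi_2)$ is lossless. Hence $\Pi f^*=f^*$ for every distribution.*

*(iii) Suppose $\Phi_1$ is locally Lipschitz. Then, on each pattern, $\Phi_2$ is a real-analytic function of $\Phi_1$, and there is a linear map $f\mapsto(g_1,g_2)$ such that*
$$
f(\mathbf z)=g_1(\Phi_1(\mathbf z))+g_2(\Phi_2(\mathbf z))\quad\text{for every function } f \text{ and every row }\mathbf z. \tag{2}
$$
*If $f$ is bounded and Borel, or if it is continuous, then so are $g_1$ and $g_2$. If $\Phi_1$ is also locally $C^s$, then for every cube $B\subset\mathbb R^d$ there is a constant $C$, independent of $f$, such that $\|g_k\|_{C^s(B)}\le C\|f\|_{C^s}$ for $k=1,2$.*

The proof is in Appendix B. For locally Lipschitz $\Phi_1$, the companion has a simple form. Let $N=2d+1$, and draw coefficients $\theta_{\mathbf m,r}$ independently and uniformly from $(0,1)$, for $\mathbf m\neq\mathbf 0$ and $r\in[N]$. For an integer $R$, put
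$$
\sigma(\mathbf x)=R+\sum_{j=1}^d e^{x_j},\qquad b_{\mathbf m}(t)=\sum_{r=1}^{N}\theta_{\mathbf m,r}\,t^{-r}.
$$
If $\mathbf z$ has pattern $\mathbf m$ and first missing entry $j$, set
$$
\Phi_2(\mathbf z)_j=\log\Big(e^{\Phi_1(\mathbf z)_j}+b_{\mathbf m}\big(\sigma(\Phi_1(\mathbf z))\big)\Big). \tag{3}
$$
With probability one, this rule works for all sufficiently large $R$.

To see the idea, regard each incomplete row as an edge joining its two imputed versions. On complete rows, (2) fixes $g_1+g_2$. On incomplete rows, it then prescribes the increment of $g_2$ along each edge. Cycles make this impossible, as in Example 1, and arbitrarily long paths can destroy continuity. Under (3), crossing an edge applies to $\sigma$ a map of one variable that depends only on the pattern. Short compositions of these maps have no fixed points, which excludes short cycles. A dimension count then excludes all paths with $2d+1$ edges.

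### 4.2. Rates of convergence

Suppose that $\mathbf X\in[0,1]^d$, and that $\Phi_1$ is locally Lipschitz, locally $C^s$, and imputes values in $(0,1)$ on rows with observed entries in $[0,1]$. Mean imputation of nondegenerate features is an example. By compactness, for $\varepsilon$ small enough, $\Phi_2$ also imputes values in $(0,1)$ on these rows.

Let $\mathcal G_q$ be the space of functions that are polynomials of degree at most $r=\lceil s\rceil-1$ on each of the $q^d$ cells of the regular grid on $[0,1]^d$. Fix $\Lambda\ge1$.

**COROLLARY 1.** *Fit (1) by least squares over $g_1,g_2\in\mathcal G_q$, with $q=\lceil(n/\log n)^{1/(2s+d)}\rceil$, and clip the prediction to $[-\Lambda,\Lambda]$. For every distribution with $\mathbf X\in[0,1]^d$, $\|f^*\|_{C^s}\le\Lambda$ and $\operatorname{Var}(Y\mid\mathbf Z)\le\Lambda^2$, and every $n\ge 2$,*
$$
\mathbb E\|\hat f-f^*\|^2\le C\Lambda^2\left(\frac{\log n}{n}\right)^{2s/(2s+d)},
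$$
*where $C$ depends only on $s$, $d$ and the two rules.*

Up to the logarithm, this rate is optimal even when no data are missing (Stone 1982). With one imputation, the same learner gains nothing from smoothness beyond $s=1/2$.

**PROPOSITION 1.** *Consider any single rule with values in $[0,1]^d$, and any $n$ and $q$. Let $\hat g\in\mathcal G_q$ be fitted on each cell from the imputed observations in that cell, and then clipped to $[-\Lambda,\Lambda]$. There is a distribution, with $|Y|=1$, data missing completely at random, and $f^*$ constant on each pattern, for which*
$$
\mathbb E\|\hat f-f^*\|^2\ge c\,n^{-1/(d+1)},
$$
*where $c>0$ depends only on $r$.*

Both proofs are in Appendix C.

## 5. How many simple imputations are needed?

The companion (3) depends on the observed entries and uses a continuum of values. We now determine the cost of giving up either freedom. The proofs are in Appendix D.

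### 5.1. Constant imputations

**THEOREM 3.** *Suppose that features $1,\dots,p$ can be missing and that the others are always observed.*

*(i) A family of $K\le p$ rules whose imputed values depend only on the pattern is never lossless, even on the set of rows with at most one missing entry.*

*(ii) Let $K=p+1$, and let rule $k$ impute a constant $c_{jk}$ for feature $j$, where $c_{j1},\dots,c_{jK}$ are distinct for each $j$. Then the family is lossless on the set of possible rows. If $\mathcal X=\mathbb R^d$, every $f\in C^s$ on this set has a representation (1) with all $g_k\in C^s$.*

### 5.2. Categorical features

Bertsimas et al. (2021) showed that mode imputation is inconsistent, and recommended adding a new category. Existing categories also suffice, provided that enough imputations are used.

Let $\mathcal X$ be finite and let $\mathcal Z$ be any set of rows. Write $C(\mathbf z)\subseteq\mathcal X$ for the set of completions of $\mathbf z$. For $S\subseteq\mathcal X$, let $\tau(S)$ be the number of rows $\mathbf z\in\mathcal Z$ with $C(\mathbf z)\subseteq S$.

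**THEOREM 4.** *There is a family of $K$ rules that is lossless on $\mathcal Z$ if and only if*
$$
\tau(S)\le K(|S|-1)+1\quad\text{for every nonempty } S\subseteq\mathcal X. \tag{4}
$$
*If every feature has $L\ge2$ levels and all rows are possible, the smallest such $K$ is*
$$
\left\lceil\frac{(L+1)^d-1}{L^d-1}\right\rceil .
$$

For instance, two imputations suffice for seven features with ten levels each, while ten binary features require 58. For $K=1$, (4) is Hall's condition for assigning distinct completions to the rows. For larger $K$, it is a count of the kind that governs decompositions of hypergraphs into forests (Frank et al. 2003).

### 5.3. Implications and limitations

1. An imputation chosen for other reasons, such as accuracy, can be kept as it is. One additional imputed data set restores consistency.
2. The models must be fitted jointly. The average of separately trained models converges to the average of the projections of $f^*$ onto the $H_k$. This equals $f^*$ only if each model is consistent by itself.
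3. Letting imputed values depend on the observed entries reduces the number of imputations from $p+1$ to two.
4. The constants in Theorem 2 and Corollary 1 are not explicit, and may grow quickly with $d$ and $1/\varepsilon$. These results do not imply an advantage over appending the pattern to the features.

## 6. Conclusion

The need to de-impute each row, and the discontinuities that come with it, result from using only one imputation. With several imputations, it is enough that the imputed laws determine the law of the incomplete data. For real-valued features, two imputations achieve this in every dimension, one of them can be prescribed, and smooth rules preserve the smoothness of the Bayes predictor. Finding companions with moderate constants in high dimension, and testing them on real data, are natural next steps.

## Appendix A: Proof of Theorem 1

**Part (i).** Let $P_t$ be the projection onto the space $H_k$ used in round $t$, and let $u_t=f^*-\hat f_t$. Condition on the first $t-1$ blocks, and suppose that $\hat f_{t-1}\in L^2$. Round $t$ is then an i.i.d. regression problem with a square-integrable response, whose regression function is $P_tu_{t-1}$. Hence
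$$
u_t=(I-P_t)u_{t-1}-\xi_t,
$$
where $\|\xi_t\|\to0$ in conditional probability as $n_t\to\infty$. By dominated convergence, for fixed $n_1,\dots,n_{t-1}$,
$$
\mathbb P\big(\hat f_{t-1}\in L^2,\ \|\xi_t\|>\delta/(2T)\big)\to0 .
$$
Outside these $T$ events, all the $\hat f_t$ are in $L^2$. Since projections are contractions, we then have
$$
\|u_T-(I-P_T)\cdots(I-P_1)f^*\|\le\delta/2 .
$$
Halperin (1962) proved that cyclic products of finitely many orthogonal projections converge strongly to the projection onto the intersection of their ranges. Here the intersection is $\bigcap_kH_k^\perp$, so $(I-P_T)\cdots(I-P_1)f^*\to f^*-\Pi f^*$. This proves (i).

**Part (ii).** For $K=1$, the first round converges to $\mathbb E[f^*(\mathbf Z)\mid\Phi_1(\mathbf Z)]$. The formula follows from $\mathbf Z=\mathbf e(\Phi_1(\mathbf Z),\mathbf M)$. If $\mathbf M$ is a function of $\Phi_1(\mathbf Z)$, then so is $\mathbf Z$, and $\Pi=I$. For the converse, take the responses $Y=\mathbb 1\{\mathbf M=\mathbf m\}$.

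**Part (iii).** If $u=f^*-\Pi f^*$ is nonzero, then $u\,d\mathbb P_{\mathbf Z}$ is a nonzero finite signed measure. Its images vanish because $u\perp H_k$ for all $k$, so the family is not lossless.

Conversely, let $\nu\ne0$ have zero images. Draw $\mathbf Z$ from $|\nu|$, normalized, and let $Y=(d\nu/d|\nu|)(\mathbf Z)\in\{-1,1\}$. Then $\mathbb E[Y g(\Phi_k(\mathbf Z))]=0$ for every $k$ and every bounded Borel $g$. Thus $\Pi f^*=0$. □

**Proof of Remark 1.** Given $n$ observations, run Algorithm 1 on the first ones for each schedule $(n_1,\dots,n_T)$ with $\sum_tn_t\le\sqrt n$. There are at most $2^{\sqrt n}$ schedules. Clip the resulting predictors and the last $\lfloor n/2\rfloor$ responses at $\pm\log n$, and select the predictor with the smallest squared error on those observations.

By Hoeffding's inequality and a union bound, all validation errors are within $O_{\mathbb P}(n^{-1/4}\log^2n)$ of their conditional expectations. The regression function of the clipped response tends to $f^*$ in $L^2$, and so does the clipped version of $f^*$. As clipping is a contraction, the selected predictor satisfies $\|\hat f-f^*\|\le\|\hat f_T-f^*\|+o_{\mathbb P}(1)$ for each fixed schedule. By (i), for any $\delta>0$, some fixed schedule has $\mathbb P(\|\hat f_T-f^*\|>\delta)<\delta$. □

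## Appendix B: Proof of Theorem 2

Let $E$ be the set of incomplete rows, and $E^{\mathbf m}$ the set of rows with pattern $\mathbf m\ne\mathbf 0$. In Sections B.1–B.4, $\Phi_1$ is locally Lipschitz and $\Phi_2$ is given by (3). Section B.5 treats all other rules.

### B.1. Short words have no large fixed points

Let $\Theta$ be the open cube of coefficients $\boldsymbol\theta$, and put $S_{\mathbf m}(t)=t+b_{\mathbf m}(t)$. By (3),
$$
\sigma(\Phi_2(\mathbf z))=S_{\mathbf m}\big(\sigma(\Phi_1(\mathbf z))\big),\qquad \mathbf z\in E^{\mathbf m}. \tag{5}
$$
For $t\ge3$, we have $0<b_{\mathbf m}(t)\le 1/(t-1)$ and $|b'_{\mathbf m}(t)|\le1/(t-1)^2\le1/4$. So $S_{\mathbf m}$ is an increasing analytic diffeomorphism from $(3,\infty)$ onto an interval containing $(4,\infty)$. Both it and its inverse move points by less than 1.

A *word* is a composition of maps $S_{\mathbf m}^{\pm1}$. It is *reduced* if no map is immediately followed by its inverse. By the implicit function theorem, a word of length at most $N$ is jointly analytic in $(t,\boldsymbol\theta)$ on the connected set $(N+3,\infty)\times\Theta$.

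We will use twice that the vectors $(a^{-1},\dots,a^{-N})$ are linearly independent for any $N$ or fewer distinct values $a>0$. This follows from the Vandermonde determinant.

**LEMMA 1.** *For almost every $\boldsymbol\theta$, there is $R_0\ge N+3$ such that no nonempty reduced word of length at most $N$ has a fixed point in $(R_0,\infty)$.*

*Proof.* We first show, by induction on the length $\ell$, that for each such word $W$ the function $W(t,\boldsymbol\theta)-t$ is not identically zero. We perturb the last step of an orbit, as in the standard proof that generic homeomorphisms generate free groups (see Ghys 2001).

For $t>2N+3$, let $t_0=t,t_1,\dots,t_\ell$ be the successive images of $t$ under the letters of $W$. Take $i<i'$ with $(i,i')\ne(0,\ell)$. Then $t_{i'}$ is the image of $t_i$ under a shorter reduced word, and the map $(t,\boldsymbol\theta)\mapsto(t_i,\boldsymbol\theta)$ has open image. By the induction hypothesis and analyticity, $t_{i'}-t_i$ is not identically zero, so it vanishes only on a null set. Fix $(t,\boldsymbol\theta)$ at which all these differences are nonzero.

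Let $\mathbf m_i$ be the pattern of step $i$, and let $a_i=\min(t_{i-1},t_i)$. Then $\{t_{i-1},t_i\}=\{a_i,S_{\mathbf m_i}(a_i)\}$. Suppose that $(\mathbf m_i,a_i)=(\mathbf m_\ell,a_\ell)$ for some $i<\ell$, so that $\{t_{i-1},t_i\}=\{t_{\ell-1},t_\ell\}$. Since $t_1,\dots,t_\ell$ are distinct, this forces $i=\ell-1$ and $t_{\ell-2}=t_\ell$. The last two letters are then inverse to each other, which is impossible in a reduced word.

We can therefore perturb the coefficients of $b_{\mathbf m_\ell}$ slightly, so that its value changes at $a_\ell$ but at no $a_i$ with $i<\ell$ and $\mathbf m_i=\mathbf m_\ell$. This leaves $t_0,\dots,t_{\ell-1}$ unchanged and changes $t_\ell$. Hence $t_\ell-t_0$ is not identically zero, which completes the induction.

The zero set of $W(t,\boldsymbol\theta)-t$ is thus null. By Fubini's theorem, for almost every $\boldsymbol\theta$, the fixed points of $W$ form a null subset of the line. This subset is semialgebraic, hence a finite union of points and intervals, hence finite. There are finitely many words, so $R_0$ exists. □

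### B.2. There are no long paths

Consider the graph with vertex set $\mathbb R^d$ in which each $\mathbf z\in E$ is an edge, with *lower end* $\Phi_1(\mathbf z)$ and *upper end* $\Phi_2(\mathbf z)$. A *path* of length $\ell$ is a sequence $\mathbf x^0,\mathbf z^1,\mathbf x^1,\dots,\mathbf z^\ell,\mathbf x^\ell$ in which $\mathbf z^i$ joins $\mathbf x^{i-1}$ and $\mathbf x^i$, and $\mathbf z^i\ne\mathbf z^{i+1}$. Other repetitions are allowed, so a cycle gives paths of every length.

An edge with pattern $\mathbf m$ and end $\mathbf x$ equals $\mathbf e(\mathbf x,\mathbf m)$. Consecutive edges of a path therefore have different patterns.

**LEMMA 2.** *For almost every $\boldsymbol\theta$ and every integer $R\ge R_0$, there is no path of length $N=2d+1$.*

*Proof.* Consider a path of length $N$. Let $\mathbf m_i$ be the pattern of $\mathbf z^i$, and let $a_i$ be the value of $\sigma$ at its lower end. Call the path *separated* if the pairs $(\mathbf m_i,a_i)$ are distinct.

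By (5), the numbers $\sigma(\mathbf x^i)>R$ are the successive images of $\sigma(\mathbf x^0)$ under the letters of a reduced word. If $R\ge R_0$, they are distinct by Lemma 1. Two edges with the same pattern are not consecutive, so their values $a_i$ differ, and the path is separated.

There are countably many integers $R$, and finitely many sequences of patterns and directions. It therefore suffices to fix these and show that the set of $\boldsymbol\theta$ admitting a separated path is null. Reversing the path if necessary, we may assume that at most $d$ edges are crossed upward.

An upward step changes only the first missing coordinate of $\mathbf m_i$. A downward step is given by $\mathbf x^i=\Phi_1(\mathbf e(\mathbf x^{i-1},\mathbf m_i))$. Let $\mathbf w\in\mathbb R^{2d}$ list $\mathbf x^0$ and the new coordinate values at the upward steps, padded with unused entries. Then every $\mathbf x^i$ and $a_i$ is a locally Lipschitz function of $\mathbf w$ *that does not depend on $\boldsymbol\theta$*. By (5), the path satisfies
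$$
\sum_{r=1}^N\theta_{\mathbf m_i,r}\,a_i(\mathbf w)^{-r}=\big|\sigma(\mathbf x^i(\mathbf w))-\sigma(\mathbf x^{i-1}(\mathbf w))\big|,\qquad i\in[N]. \tag{6}
$$
This is a linear system in $\boldsymbol\theta$ with one Vandermonde block per pattern. For a separated path, it has rank $N$.

Fix a set of $N$ columns, and restrict $\mathbf w$ to the open set where the corresponding minor is nonzero. There, (6) expresses those $N$ coordinates of $\boldsymbol\theta$ as a locally Lipschitz function of $\mathbf w$ and the other coordinates. The solutions $\boldsymbol\theta$ thus lie in a locally Lipschitz image of an open set of dimension
$$
2d+(\dim\Theta-N)=\dim\Theta-1 .
$$
Such an image is null, and there are finitely many sets of columns. □

### B.3. Prescribing increments along edges

Fix $\boldsymbol\theta$ and $R$ as in Lemma 2. For $h:\mathbb R^d\to\mathbb R$, let $Dh=h\circ\Phi_2-h\circ\Phi_1$, a function on $E$.

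Call a linear operator *admissible* if it is built, by finitely many sums, differences and compositions, from the following operations:

- multiplication by a $C^\infty$ function with values in $[0,1]$;
- composition with $\Phi_1$, $\Phi_2$, or one of the maps $\mathbf e(\cdot,\mathbf m)$.

**LEMMA 3.** *There is an admissible operator $G$ such that $DGu=u$ for every $u:E\to\mathbb R$.*

*Proof.* On $E^{\mathbf m}$, the map $\Phi_k$ is continuous and has the continuous left inverse $\mathbf e(\cdot,\mathbf m)$, so it maps closed sets to closed sets. Also, $\Phi_1(E^{\mathbf m})$ and $\Phi_2(E^{\mathbf m})$ are disjoint: a common point would come from the same row, and $\Phi_1(\mathbf z)\ne\Phi_2(\mathbf z)$.

*Peeling.* Set $E_0=E$, and define
$$
F_i^{\mathbf m}=\Phi_1(E_i\setminus E^{\mathbf m})\cup\Phi_2(E_i\setminus E^{\mathbf m}),
$$
$$
E_{i+1}=\bigcup_{\mathbf m}\big\{\mathbf z\in E_i\cap E^{\mathbf m}:\ \Phi_1(\mathbf z)\in F_i^{\mathbf m}\text{ and }\Phi_2(\mathbf z)\in F_i^{\mathbf m}\big\}.
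$$
Thus $E_{i+1}$ consists of the edges of $E_i$ that meet another edge of $E_i$ at both ends. By induction, all these sets are closed. Also by induction, each edge of $E_i$, crossed in either direction, begins a path of length $i+1$. Lemma 2 gives $E_{N-1}=\emptyset$.

We construct, by downward induction on $i$, an open set $V_i\supseteq E_i$ and an admissible operator $G_i$ such that $DG_iu=u$ on $V_i$ for all $u$. We start with $V_{N-1}=\emptyset$ and $G_{N-1}=0$. The operator $G=G_0$ will prove the lemma.

*Cutoffs.* Suppose that $V_{i+1}$ and $G_{i+1}$ are given. The open sets
$$
V_{i+1},\qquad E\setminus E_i,\qquad U_{\mathbf m,k}=\{\mathbf z\in E^{\mathbf m}:\Phi_k(\mathbf z)\notin F_i^{\mathbf m}\}\quad(\mathbf m\ne\mathbf 0,\ k=1,2)
$$
cover $E$. Take a smooth partition of unity $\rho,\rho',\rho_{\mathbf m,k}$ with closed supports contained in these sets, respectively.

The closed set $\Phi_k(\operatorname{supp}\rho_{\mathbf m,k})$ is disjoint from the closed set $F_i^{\mathbf m}\cup\Phi_{3-k}(E^{\mathbf m})$. Choose a smooth function $\chi_{\mathbf m,k}:\mathbb R^d\to[0,1]$ that equals 1 on the first set and whose support avoids the second.

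*Correction.* The residual $v=u-DG_{i+1}u$ vanishes on $V_{i+1}$, so $\rho v=0$. Define
$$
h_{\mathbf m,k}(\mathbf x)=(-1)^k\chi_{\mathbf m,k}(\mathbf x)\,(\rho_{\mathbf m,k}v)(\mathbf e(\mathbf x,\mathbf m)),\qquad G_iu=G_{i+1}u+\sum_{\mathbf m,k}h_{\mathbf m,k}.
$$
The operator $G_i$ is admissible. By the choice of $\chi_{\mathbf m,k}$, we have $Dh_{\mathbf m,k}=\rho_{\mathbf m,k}v$ on $E^{\mathbf m}$.

Let $V_i$ be the set of rows $\mathbf z\in E\setminus\operatorname{supp}\rho'$ whose two ends avoid $\operatorname{supp}\chi_{\mathbf m,k}$, for both values of $k$ and all $\mathbf m$ other than the pattern of $\mathbf z$. This set is open. It contains $E_i$, because the ends of edges in $E_i\setminus E^{\mathbf m}$ lie in $F_i^{\mathbf m}$.

On $V_i\setminus E^{\mathbf m}$, both $Dh_{\mathbf m,k}$ and $\rho_{\mathbf m,k}$ vanish. Hence, on $V_i$,
$$
DG_iu=DG_{i+1}u+\sum_{\mathbf m,k}\rho_{\mathbf m,k}v=DG_{i+1}u+(1-\rho-\rho')v=DG_{i+1}u+v=u. \qquad\square
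$$

### B.4. Conclusion for locally Lipschitz rules

By (3), the modified entry increases by at most $e^{-\Phi_1(\mathbf z)_j}/(R-1)$. Taking $R\ge1+e^A/\varepsilon$ gives (i). The analytic dependence of $\Phi_2$ on $\Phi_1$ is also clear from (3).

Given $f$, let $f_0$ be its restriction to complete rows, and define
$$
u=f-f_0\circ\Phi_1\ \text{ on } E,\qquad g_2=Gu,\qquad g_1=f_0-g_2 .
$$
On complete rows, $g_1+g_2=f_0$. On $E$,
$$
g_1\circ\Phi_1+g_2\circ\Phi_2=f_0\circ\Phi_1+DGu=f .
$$
This proves (2).

Each of the finitely many operations that produce $g_1$ and $g_2$ preserves bounded Borel functions and continuous functions. If $\Phi_1$ is locally Lipschitz and locally $C^s$, then so is $\Phi_2$. By the product and chain rules, each operation then bounds the $C^s$ norm of its output on a cube by a constant times the $C^s$ norm of its input on finitely many cubes. This proves (iii).

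Finally, if two laws have the same images under $\Phi_1$ and under $\Phi_2$, then by (2) they give the same integral to every bounded Borel $f$. This proves (ii).

### B.5. Arbitrary rules

For a rule that is not locally Lipschitz, only (i) and (ii) are claimed. Let $\delta=\varepsilon/2$, and choose distinct numbers $c_{\mathbf m}\in[0,\delta)$. For $\mathbf z\in E^{\mathbf m}$, obtain $\Phi_2(\mathbf z)$ by raising the first imputed entry of $\Phi_1(\mathbf z)$ by the unique amount in $(\delta,2\delta]$ that makes the sum of all coordinates congruent to $c_{\mathbf m}$ modulo $\delta$. Then (i) holds. The pattern can be read from this sum, so $\Phi_2$ has a Borel left inverse on $E$.

Let $\nu$ be a finite signed measure with both images zero. Write $\nu=\nu_0+\nu_E$ for its parts on complete and incomplete rows. Then $\Phi_{1\#}\nu_E=\Phi_{2\#}\nu_E=-\nu_0$. Using the left inverse for the first equality,
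$$
\Phi_{2\#}|\nu_E|=|\Phi_{2\#}\nu_E|=|\Phi_{1\#}\nu_E|\le\Phi_{1\#}|\nu_E| .
$$
Integrating the bounded positive function $\psi(\mathbf x)=\pi/2+\arctan\sum_jx_j$ gives
$$
\int(\psi\circ\Phi_2-\psi\circ\Phi_1)\,d|\nu_E|\le0 .
$$
The integrand is strictly positive on $E$. Therefore $\nu_E=0$, and then $\nu_0=0$. □

## Appendix C: Proofs for Section 4.2

**Proof of Corollary 1.** We use Theorem 11.3 of Györfi et al. (2002). It states that if $|f^*|\le\Lambda$ and the conditional variance is at most $\Lambda^2$, then least squares over a linear space $\mathcal F$, clipped at $\pm\Lambda$, satisfies
$$
\mathbb E\|\hat f-f^*\|^2\le c\,\Lambda^2\,\frac{(1+\log n)\dim\mathcal F}{n}+8\inf_{f\in\mathcal F}\|f-f^*\|^2
$$
for any design distribution, with a universal constant $c$.

Take $\mathcal F=\{g_1\circ\Phi_1+g_2\circ\Phi_2:\ g_1,g_2\in\mathcal G_q\}$, whose dimension is at most $2\binom{r+d}{d}q^d$. By Theorem 2, $f^*$ has a representation (2) with $\|g_k\|_{C^s([0,1]^d)}\le C\Lambda$. Taylor expansion on each cell approximates each $g_k$ uniformly within $C'\Lambda q^{-s}$. The infimum is thus of order at most $\Lambda^2q^{-2s}$, and the choice of $q$ gives the result. □

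**Proof of Proposition 1.** Let $\mathbf X$ be uniform on $[0,1]^d$, and let $X_1$ alone be missing, independently, with probability $1/2$. On incomplete rows, set $Y=1$. On complete rows, let $Y\in\{-1,1\}$ have constant conditional mean $\beta\in\{0,\delta\}$, where $\delta^2=\frac14\min(1,q^d/n)$. Write $\bar g$ for the clipped version of $\hat g$.

*Approximation error.* Fix $x_2,\dots,x_d$, and consider the corresponding incomplete row. If $\bar g\le3/4$ at its imputed version, the squared error on this row is at least $1/16$.

Otherwise, $\hat g-\beta\ge1/4$ at that point. As a function of $x_1$, $\hat g-\beta$ is a polynomial of degree at most $r$ on the interval of length $1/q$ that contains the imputed value. Let $H\ge1/4$ be its maximal absolute value there. By Markov's inequality for polynomials, its derivative is at most $2r^2qH$ in absolute value. So $|\hat g-\beta|\ge1/8$ on an interval of length $1/(4(r+1)^2q)$. The same holds for $\bar g$, because $\Lambda-\beta\ge1/2$.

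Integrating over $x_2,\dots,x_d$, the excess risk is always at least $1/(512(r+1)^2q)$.

*Estimation error.* Fix a cell. Under $\beta=\delta$ and $\beta=0$, the laws of the data in this cell have Kullback–Leibler divergence at most $nq^{-d}\delta^2/2\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Since $a^2+(a-\delta)^2\ge\delta^2/2$ for all real $a$, every $\mathbf x$ in the cell satisfies
$$
\mathbb E_0[\bar g(\mathbf x)^2]+\mathbb E_\delta[(\bar g(\mathbf x)-\delta)^2]\ge3\delta^2/8 .
$$
Complete rows have probability $1/2$, so one of the two distributions has expected excess risk at least $3\delta^2/32$.

For that distribution both bounds hold, and $\max\{1/q,\ \min(1,q^d/n)\}\ge n^{-1/(d+1)}$. □

## Appendix D: Proofs for Section 5

### D.1. Proof of Theorem 3

**Part (i).** Let $c_{jk}$ be the value that rule $k$ imputes when feature $j$ alone is missing. Introduce indeterminates $y_{j,c}$ for $j\in[K]$ and $c\in\{c_{j1},\dots,c_{jK},\mathrm{NA}\}$. Consider the $(K+1)\times K$ matrix whose row 0 consists of ones and whose $(j,k)$ entry is $y_{j,c_{jk}}$ for $j\ge1$.

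Let $t$ be the smallest index such that rows $0,\dots,t$ of this matrix are linearly dependent over the field of rational functions. Then $1\le t\le K$. Choose $t$ columns that give a nonzero minor on rows $0,\dots,t-1$. Restrict these columns to rows $0,\dots,t$, append the column $(1,y_{1,\mathrm{NA}},\dots,y_{t,\mathrm{NA}})^\top$, and let $\Delta$ be the determinant of the resulting square matrix.

The polynomial $\Delta$ is nonzero, because the coefficient of $y_{t,\mathrm{NA}}$ is the chosen minor, up to sign. Each of its monomials has the form $y_{1,z_1}\cdots y_{t,z_t}$, with at most one $z_j$ equal to NA. Fix observed values for features $t+1,\dots,d$. Let $\nu$ be the signed measure that gives to the observation with first entries $z_1,\dots,z_t$ the coefficient of this monomial. Then $\nu\ne0$.

Taking the image of $\nu$ under $\Phi_k$ amounts to substituting $y_{j,c_{jk}}$ for $y_{j,\mathrm{NA}}$ in $\Delta$, for all $j$. This turns the appended column into column $k$ of the original matrix, restricted to rows $0,\dots,t$. Since these rows are dependent, the determinant becomes zero. So $\Phi_{k\#}\nu=0$ for every $k$, and the family is not lossless.

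**Part (ii).** Choose smooth, compactly supported functions $\ell_{jk}$ on $\mathbb R$ with $\ell_{jk}(c_{jk'})=\mathbb 1\{k=k'\}$, and put $\ell_{jk}(\mathrm{NA})=0$. Write $\mathbf z^{j\to c}$ for $\mathbf z$ with entry $j$ replaced by $c$. For $j\in[p]$ and $k\in[K]$, define
$$
D_{jk}f(\mathbf z)=f(\mathbf z^{j\to c_{jk}})-f(\mathbf z^{j\to\mathrm{NA}}),\qquad A_{jk}f(\mathbf z)=\ell_{jk}(z_j)\,D_{jk}f(\mathbf z),\qquad A_{j0}=I-\sum_{k=1}^KA_{jk}.
$$
Operators with different indices $j$ commute. Since $D_{jk'}f$ does not depend on $z_j$, we have $D_{jk}A_{jk'}=\mathbb 1\{k=k'\}D_{jk}$ for $k'\in[K]$. It follows that $D_{jk}A_{j0}=0$. Now expand
$$
f=\sum_{\boldsymbol\kappa\in\{0,\dots,K\}^p}f_{\boldsymbol\kappa},\qquad f_{\boldsymbol\kappa}=A_{1\kappa_1}\cdots A_{p\kappa_p}f .
$$
Because $K>p$, each $\boldsymbol\kappa$ omits some $k\in[K]$. Let $k(\boldsymbol\kappa)$ be the smallest one. Then $D_{j,k(\boldsymbol\kappa)}f_{\boldsymbol\kappa}=0$ for all $j$. Filling in the missing entries one at a time gives $f_{\boldsymbol\kappa}=f_{\boldsymbol\kappa}\circ\Phi_{k(\boldsymbol\kappa)}$.

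Thus (1) holds, with $g_k$ the restriction to complete rows of $\sum_{k(\boldsymbol\kappa)=k}f_{\boldsymbol\kappa}$. The operators preserve $C^s$. They also preserve bounded Borel functions, which gives losslessness as in Section B.4. □

### D.2. Proof of Theorem 4

Let $\delta_{\mathbf x}\in\mathbb R^{\mathcal X}$ be the indicator vector of $\mathbf x$, and set
$$
\mathcal A_{\mathbf z}=\{(\delta_{\mathbf x^1},\dots,\delta_{\mathbf x^K}):\ \mathbf x^1,\dots,\mathbf x^K\in C(\mathbf z)\}.
$$
A family of $K$ rules on $\mathcal Z$ is a choice of one vector from each $\mathcal A_{\mathbf z}$. It is lossless exactly when the chosen vectors are linearly independent.

*Necessity.* If $C(\mathbf z)\subseteq S$, each vector of $\mathcal A_{\mathbf z}$ has $K$ blocks that are supported on $S$ and have equal sums. Vectors with this property form a space of dimension $K(|S|-1)+1$. This gives (4).

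*Sufficiency.* Rado (1942) proved that a finite collection of finite sets of vectors has linearly independent representatives if and only if the union of any $i$ of the sets has rank at least $i$.

Take $F\subseteq\mathcal Z$. Link two points of $\bigcup_{\mathbf z\in F}C(\mathbf z)$ if they lie in a common $C(\mathbf z)$ with $\mathbf z\in F$, and let $S_1,\dots,S_c$ be the connected components. For linked points $\mathbf x$ and $\mathbf x'$, the span of $\bigcup_{\mathbf z\in F}\mathcal A_{\mathbf z}$ contains the vector with $\delta_{\mathbf x}-\delta_{\mathbf x'}$ in any one block and zeros elsewhere. It therefore contains all vectors supported on $S_i$ with zero block sums. It also contains a vector supported on $S_i$ with block sums 1. The components are disjoint, so by (4) the rank is at least
$$
\sum_{i=1}^c\big(K(|S_i|-1)+1\big)\ge\sum_{i=1}^c\tau(S_i)\ge|F| .
$$

*The case of $L$ levels.* Let $\gamma=\log(L+1)/\log L>1$. We prove that $\tau(S)\le|S|^\gamma$ by a slicing induction of a familiar kind (compare Kane and Tao 2017). The case $d=0$ is trivial.

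Slice $S$ along its last coordinate into $S_1,\dots,S_L$, of sizes $s_1,\dots,s_L$. Separating rows according to their last entry gives
$$
\tau(S)=\sum_{i=1}^L\tau(S_i)+\tau\Big(\bigcap_iS_i\Big)\le\sum_{i=1}^Ls_i^\gamma+\big(\min_is_i\big)^\gamma .
$$
For nonempty $S$, put $t=\min_is_i/|S|\in[0,1/L]$. By convexity, the right side is at most
$$
|S|^\gamma\big[Lt^\gamma+(1-(L-1)t)^\gamma\big].
$$
The bracket is convex in $t$ and equals 1 at $t=0$ and at $t=1/L$, so it is at most 1. This completes the induction.

Condition (4) always holds for $|S|=1$. The function $a\mapsto(a^\gamma-1)/(a-1)$ is increasing on $(1,\infty)$. Hence, for $|S|\ge2$,
$$
\frac{\tau(S)-1}{|S|-1}\le\frac{(L+1)^d-1}{L^d-1},
$$
with equality at $S=\mathcal X$. So (4) holds exactly when $K$ is at least this ratio. □
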